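\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ord}{\operatorname{ord}}

\title{Orthogonality and exact localization of inference\\ for contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when inference in a log-affine model with integer sufficient
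statistics can be localized to two marginal tables. The separator need not be
saturated. The necessary and sufficient condition is conformality together
with orthogonality in the Fisher metric, and it can be checked at one generic
parameter value. It is also equivalent to the factorization of the exact
conditional distribution for every sample size, and to the factorization of
conjugate Bayesian normalizing constants. These results follow from a theorem
on finite sample spaces which allows nonlinear interaction terms. If a
log-affine nuisance parameter has integer sufficient statistics, then the
profile likelihood of two multiplicative effects factorizes for all data if and
only if their conditional likelihood does. In particular, in an exponential
family with finite support in a lattice, partial correlations vanish
identically if and only if the corresponding sample sums are conditionally
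independent for all sample sizes and parameter values. This fails for infinite
support. The proof uses variations of Hodge structure.
\end{abstract}

\section{Introduction}

When a hierarchical model for a contingency table is reducible, most
statistical computations can be carried out on smaller marginal tables. This
holds for the maximum likelihood estimator (MLE) and likelihood ratio
statistics \citep{goodman,haberman,lauritzen} and for Markov bases
\citep{dobra}. For decomposable models it also holds for the sampling
distribution of the sufficient statistic and for conjugate Bayesian analysis
\citep{dawid}.

\citet{hst} extended the localization of the MLE and of Markov bases to
log-affine models with restricted interaction terms. Their hierarchical
subspace models satisfy two conditions. The model is \emph{conformal} to the
components, which means that no parameter is tied across them, and every
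divider between components is \emph{saturated}. They asked whether saturation
is needed, and how the theory should be formulated for nonlinear interaction
terms such as those of the RC association model.

Other sufficient conditions for localization come from cuts \citep{bn},
collapsibility \citep{asmussen} and toric fiber products
\citep{sullivant,akk}. In each case an explicit product structure is assumed,
and the various factorizations are read off from it. This does not tell us
what happens if we know only that the MLE is localized. The MLE describes the
exponential rate of the distribution of the sufficient statistic as the sample
size grows, and there is no formal reason why a factorization of the rate
should hold for the distribution itself.

In this article we show that it does. For a log-affine model with integer
sufficient statistics, Theorem~\ref{thm:local} states that the localizations of
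the MLE, of the exact conditional distribution and of Bayesian normalizing
constants are equivalent. Conformality is necessary for them, and saturation is
replaced by an orthogonality condition. The equivalence of this condition with
the localization of the MLE is elementary. The main work is the passage to
finite samples.

That passage is Theorem~\ref{thm:main}, in which the two interaction terms may
be arbitrary smooth families. Parameter orthogonality is usually a source of
approximate statements \citep{coxreid}, and zero partial correlation does not in
general imply conditional independence \citep{baba}. Here an orthogonality
which holds at all parameter values has exact consequences. \citet{loh} proved
that inverse covariance matrices of discrete graphical models have zeros once
the separators of a triangulation are saturated, and raised the general
question of how such zeros relate to conditional independence.
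Corollary~\ref{cor:gauss} identifies the meaning of every zero that persists
throughout an exponential family with finite lattice support.

The proof borrows several ideas. The number of solutions of the likelihood
equations is an Euler characteristic \citep{fk,huh}, and the locus where it
drops is the singular locus of the associated Euler integrals
\citep{matsubara}. The structure theorem of \citet{deligne87} for variations of
Hodge structure was applied to families over a product by \citet{vz}. The
complex integral that we use is the closed stringy integral of \citet{ahl}.

The paper is organized as follows. Section~\ref{sec:def} fixes the notation. In
Section~\ref{sec:main} we state the factorization theorem and derive from it the
characterization of localization. Section~\ref{sec:proof} proves the
factorization theorem. Section~\ref{sec:ex} contains examples, and
Section~\ref{sec:rem} discusses the questions that remain.

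\section{Definitions and notations}\label{sec:def}

\subsection{Log-affine models}

Let $\cI=[I_1]\times\dots\times[I_m]$ be the set of cells, where
$[J]=\{1,\dots,J\}$. For $D\subset[m]$, let $F_D\subset\R^{\cI}$ consist of the
functions of the marginal cell $i_D$, and let $x_D$ be the $D$-marginal of a
table $x$. We write $n=\sum_i x(i)$.

A subspace $L\subset\R^{\cI}$ containing the constants defines the model
$\cM(L)$ of probability functions $p$ with $\log p\in L$. The set $D$ is
\emph{saturated} if $F_D\subset L$. We call $L$ \emph{integral} if it is spanned
by integer-valued functions. Then every $L\cap F_D$ is integral. The sufficient
statistic $b_L(x)$ is the restriction of $\phi\mapsto\sum_i x(i)\phi(i)$ to
$L$.

For a positive real table $x$, let $\hat p_L$ be the MLE and put
\[
 \ell_L(x)=\sum_i x(i)\log\hat p_L(i),\qquad
 M_L(x)=\int_{\cM(L)}\prod_i p(i)^{x(i)}\,d\theta .
\]
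Here $d\theta$ is a Lebesgue measure on the canonical parameters. Thus $M_L$ is
the normalizing constant of the conjugate prior of \citet{dy}, and marginal
likelihoods are ratios of its values. For a nonnegative integer table $x$, put
\[
 Z_L(x)=\sum_{x':\,b_L(x')=b_L(x)}\frac{n!}{\prod_i x'(i)!},
\]
where $x'$ runs over nonnegative integer tables. This is the normalizing
constant of the hypergeometric distribution used in exact tests of $\cM(L)$.

For the space $L\cap F_D$ these quantities are computed from $x_D$. They differ
from those of the same model on the marginal table only by powers of
$\prod_{j\notin D}I_j$, which cancel in all the product formulas below.

\subsection{Elimination of a log-affine nuisance parameter}\label{sec:nuis}

Now let $\cI$ be any finite set and let $a:\cI\to\Z^d$. Put $\cA=a(\cI)$ and
assume that its convex hull $P$ has nonempty interior $P^\circ$ in $\R^d$. For
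weights $c\in\R_{>0}^{\cI}$ consider
\begin{equation}\label{eq:model}
 p(i)=\frac{c(i)\,y^{a(i)}}{f_c(y)},\qquad
 f_c(y)=\sum_i c(i)\,y^{a(i)},\qquad y\in\R_{>0}^d .
\end{equation}
We regard $y$ as a nuisance parameter. Its sufficient statistic is
$b=\sum_i x(i)a(i)$. Define
\begin{align*}
 \Phi(\mu;c)&=\inf_{y>0}\{\log f_c(y)-\mu\cdot\log y\} && (\mu\in P),\\
 Z(b,n;c)&=\text{the coefficient of $y^b$ in }f_c(y)^n && (n=1,2,\dots,\ b\in\Z^d),\\
 M(b,n;c)&=\int_{\R_{>0}^d}y^bf_c(y)^{-n}\,\frac{dy}{y} && (n>0,\ b\in nP^\circ),
\end{align*}
where $dy/y=dy_1\cdots dy_d/(y_1\cdots y_d)$. Apart from the factor
$\prod_i c(i)^{x(i)}$ and constants, the profile, conditional and integrated
likelihoods of $c$ are $e^{-n\Phi(b/n;c)}$, $1/Z$ and $M$, respectively.

For $\mu\in P^\circ$ the infimum is attained at the unique positive solution of
the likelihood equations
\begin{equation}\label{eq:lik}
 y_j\,\partial f_c/\partial y_j=\mu_j f_c,\qquad j=1,\dots,d.
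\end{equation}
This gives a bijection between $P^\circ$ and $\R_{>0}^d$. The Hessian of $\Phi$
with respect to $\log c$ is a Schur complement, namely the \emph{partial
covariance given $a$},
\begin{equation}\label{eq:pcov}
 \Cov_p(\phi,\psi)-\Cov_p(\phi,a)\Cov_p(a,a)^{-1}\Cov_p(a,\psi),
\end{equation}
evaluated at this solution.

We say that a function $K$ on a product set \emph{factorizes} if
\[
 K(\xi,\zeta)K(\xi',\zeta')=K(\xi,\zeta')K(\xi',\zeta)
 \quad\text{for all }\xi,\xi',\zeta,\zeta'.
\]

\section{Orthogonality and localization}\label{sec:main}

\subsection{The factorization theorem}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:nuis}, let $c(i)=g_\xi(i)h_\zeta(i)$, where
$\xi\mapsto g_\xi$ and $\zeta\mapsto h_\zeta$ are $C^1$ maps from connected
manifolds to $\R_{>0}^{\cI}$. The following conditions are equivalent.
\begin{enumerate}
\item At every $(y,\xi,\zeta)$, each directional derivative of $\log g_\xi$ and
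each directional derivative of $\log h_\zeta$ have zero partial covariance
given $a$.
\item $\exp\Phi(\mu;g_\xi h_\zeta)$ factorizes for every $\mu\in P^\circ$.
\item $Z(b,n;g_\xi h_\zeta)$ factorizes for every integer $n\ge1$ and every
$b\in\Z^d$.
\item $M(b,n;g_\xi h_\zeta)$ factorizes for every $n>0$ and every
$b\in nP^\circ$.
\end{enumerate}
\end{theorem}

Conditions 1 and 2 are equivalent by \eqref{eq:pcov}, since both say that the
mixed derivatives of $\Phi$ vanish. The other implications are proved in
Section~\ref{sec:proof}. We first draw the consequences.

\begin{corollary}\label{cor:gauss}
Consider the natural exponential family of a random vector $T$ whose support is
a finite subset of $\Z^r$ not contained in an affine hyperplane. Let $T^{(n)}$
be the sum of $n$ independent copies of $T$. For disjoint $A,B,S\subset[r]$,
the partial covariances of $T_A$ and $T_B$ given $T_S$ vanish throughout the
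family if and only if
\begin{equation}\label{eq:ci}
 T^{(n)}_A\ci T^{(n)}_B\mid T^{(n)}_S
 \quad\text{for every $n$ and every member of the family.}
\end{equation}
Hence, for almost every $\theta$, the valid statements \eqref{eq:ci} are exactly
the conditional independences of the Gaussian distribution with covariance
matrix $\Cov_\theta(T)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $a=T_S$, $h_\zeta=e^{\zeta\cdot T_B}$ and
$g_\xi=c_0e^{\xi\cdot T_A}$. Here $c_0$ contains the base measure and an
arbitrary fixed tilt of the remaining coordinates. Up to a constant, $Z$ is the
conditional moment generating function of $(T^{(n)}_A,T^{(n)}_B)$ given
$T^{(n)}_S=b$. This proves the equivalence. The finitely many partial
covariances are analytic in $\theta$, which gives the last assertion.
\end{proof}

\subsection{Orthogonal decompositions of a log-affine model}

Let $(A_1,A_2,S)$ be a partition of $[m]$ with $A_1$ and $A_2$ nonempty. Put
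\[
 C_j=A_j\cup S,\quad L_j=L\cap F_{C_j}\quad(j=1,2),\qquad
 L_0=L\cap F_S=L_1\cap L_2 .
\]
Given $p$, the symbols $\perp$ and $\ominus$ denote orthogonality and the
orthogonal complement for
$\langle\phi,\psi\rangle_p=\sum_i p(i)\phi(i)\psi(i)$.

\begin{definition}\label{def:orth}
The partition $(A_1,A_2,S)$ is an \emph{orthogonal decomposition} of $L$ if
$L=L_1+L_2$ and $(L_1\ominus L_0)\perp(L_2\ominus L_0)$ for every
$p\in\cM(L)$.
\end{definition}

The first condition is the conformality of \citet{hst}. It implies
$i_{A_1}\ci i_{A_2}\mid i_S$. If in addition $S$ is saturated, the functions in
$L_j\ominus L_0$ have conditional mean zero given $i_S$, and the second
condition follows. Thus the decompositions of \citet{hst} are orthogonal.

At a given $p$, the two conditions together are equivalent to
\begin{equation}\label{eq:orth}
 (L\ominus L_1)\perp(L\ominus L_2).
\end{equation}
Indeed \eqref{eq:orth} says that $L\ominus L_1\subset L_2$, and then
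$L=L_1+L_2$ and $L_2\ominus L_0=L\ominus L_1$. Conversely the two conditions
make $L$ the orthogonal sum of $L_0$, $L_1\ominus L_0$ and $L_2\ominus L_0$.
Since \eqref{eq:orth} is an analytic condition on $p$, it holds everywhere or
only on a null set. It can therefore be tested at one generic $p\in\cM(L)$.

\begin{theorem}\label{thm:local}
Let $L$ be integral. The following conditions are equivalent.
\begin{enumerate}
\item[(a)] $(A_1,A_2,S)$ is an orthogonal decomposition of $L$.
\item[(b)] On positive real tables, $\ell_L(x)$ is the sum of a function of
$x_{C_1}$ and a function of $x_{C_2}$.
\item[(c)] On positive real tables, each $\hat p_L(i)$ is the product of a
function of $x_{C_1}$ and a function of $x_{C_2}$.
\item[(d)] $\hat p_L=\hat p_{L_1}\hat p_{L_2}/\hat p_{L_0}$ on positive real
tables.
\item[(e)] $L=L_1+L_2$, and $b_{L_1}\ci b_{L_2}\mid b_{L_0}$ under multinomial
sampling, for every $n$ and every $p\in\cM(L)$.
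\item[(f)] $Z_L=Z_{L_1}Z_{L_2}/Z_{L_0}$ on nonnegative integer tables.
\item[(g)] $M_L$ is a constant multiple of $M_{L_1}M_{L_2}/M_{L_0}$ on positive
real tables.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that each of (b) and (c) implies (a). The gradient of $\ell_L$ is
$\log\hat p_L$. For a table $\delta$ with total zero, let $\dot\delta\in L$ be
the derivative of $\log\hat p_L$ in the direction $\delta$. Differentiating the
likelihood equations gives
\[
 n\langle\dot\delta,\phi\rangle_{\hat p_L}=\sum_i\delta(i)\phi(i)
 \qquad(\phi\in L).
\]
Hence the Hessian of $\ell_L$ is
$Q(\delta,\delta')=n\langle\dot\delta,\dot\delta'\rangle_{\hat p_L}$. Let $K_D$
be the space of tables with zero $D$-marginal, which is the annihilator of
$F_D$. As $\delta$ runs over $K_{C_j}$, the function $\dot\delta$ runs over
$L\ominus L_j$. Every $p\in\cM(L)$ is an MLE. By \eqref{eq:orth}, condition (a)
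is therefore equivalent to
\begin{equation}\label{eq:Q}
 Q(K_{C_1},K_{C_2})=0\quad\text{at every positive table.}
\end{equation}

Let $\delta_j\in K_{C_j}$ be small. Under (b),
\[
 \ell_L(x+\delta_1+\delta_2)+\ell_L(x)=\ell_L(x+\delta_1)+\ell_L(x+\delta_2),
\]
which gives \eqref{eq:Q}. Under (c) the same identity holds for the gradient of
$\ell_L$, so $Q(\delta_1,\delta_2)$ is constant in $x$. It is homogeneous of
degree $-1$ in $x$, and so it vanishes.

Next assume (a). Choose an integer basis $1,a_1,\dots,a_d$ of $L_0$. Complete it
to a basis of $L_1$ by a vector of functions $\phi$, and to a basis of $L_2$ by
$\psi$. With $g_\xi=e^{\xi\cdot\phi}$ and $h_\zeta=e^{\zeta\cdot\psi}$, the
model \eqref{eq:model} is $\cM(L)$, and condition 1 of Theorem~\ref{thm:main}
holds. Hence the profile likelihood, the function $Z$ and the integrated
likelihood each satisfy
\[
 K(\xi,\zeta)K(0,0)=K(\xi,0)K(0,\zeta).
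\]
Maximizing the first identity over $(\xi,\zeta)$ gives
\begin{equation}\label{eq:ell}
 \ell_L=\ell_{L_1}+\ell_{L_2}-\ell_{L_0}.
\end{equation}
This proves (b), and its gradient gives (d) and hence (c). The second identity
is a factorization of the conditional moment generating function, and gives
(e). Integrating the third over $(\xi,\zeta)$ gives (g).

For the uniform distribution, the probability of the value $b_L(x)$ is
$Z_L(x)/|\cI|^n$, and similarly for each $L_j$. So (e) implies (f). Finally let
$x$ be a positive integer table. By the standard expansions \eqref{eq:exp}
below, as $k\to\infty$ through sufficiently divisible integers,
\[
 k^{-1}\log Z_L(kx)\to-\ell_L(x),\qquad k^{-1}\log M_L(kx)\to\ell_L(x),
\]
and similarly for each $L_j$. Thus (f) and (g) each imply \eqref{eq:ell} on
positive integer tables. Homogeneity and continuity then give (b).
\end{proof}

\subsection{The localization graph}

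Define a graph $G_L$ on $[m]$ in which $u$ and $v$ are nonadjacent exactly when
$(\{u\},\{v\},[m]\setminus\{u,v\})$ is an orthogonal decomposition of $L$. This
graph takes the place of the ambient decomposable model of \citet{hst} when
saturation is not required.

\begin{corollary}\label{cor:graph}
Let $L$ be integral. A partition $(A_1,A_2,S)$ is an orthogonal decomposition if
and only if $G_L$ has no edge between $A_1$ and $A_2$. Let $G$ be a chordal
graph on $[m]$ with maximal cliques $\mathcal C$ and multiset of separators
$\mathcal S$, including empty separators. Then each of the identities
\[
 \hat p_L=\frac{\prod_{C\in\mathcal C}\hat p_{L\cap F_C}}
               {\prod_{S\in\mathcal S}\hat p_{L\cap F_S}},\qquad
 Z_L=\frac{\prod_{C\in\mathcal C}Z_{L\cap F_C}}
          {\prod_{S\in\mathcal S}Z_{L\cap F_S}},\qquad
 M_L\propto\frac{\prod_{C\in\mathcal C}M_{L\cap F_C}}
                {\prod_{S\in\mathcal S}M_{L\cap F_S}}
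\]
holds if and only if $G$ contains $G_L$.
\end{corollary}

\begin{proof}
We have $K_{[m]\setminus A}=\sum_{u\in A}K_{[m]\setminus\{u\}}$. The first
assertion follows from \eqref{eq:Q} by bilinearity.

As in the last proof, each of the three identities implies
$\ell_L=\sum_C\ell_{L\cap F_C}-\sum_S\ell_{L\cap F_S}$. This gives (b) for
every pair that is nonadjacent in $G$. Hence $G$ contains $G_L$.

For the converse we use induction on the number of cliques. Let $C$ be the last
clique of a perfect sequence, $B$ the union of the others, and $S=B\cap C$. The
partition $(B\setminus S,C\setminus S,S)$ is orthogonal, so
Theorem~\ref{thm:local} splits off the clique $C$. Moreover
\[
 \ell_{L\cap F_B}=\ell_L-\ell_{L\cap F_C}+\ell_{L\cap F_S}.
\]
If $u,v\in B$ are nonadjacent in $G$, one of them, say $u$, is not in $C$. The
last two terms then depend only on $x_{[m]\setminus\{u\}}$, so $L\cap F_B$
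satisfies (b) for the pair $u,v$. Restricting to tables that are uniform in the
factors outside $B$, we see that the same holds on the $B$-marginal table. The
induction hypothesis now applies to $L\cap F_B$.
\end{proof}

\section{Proof of the factorization theorem}\label{sec:proof}

The case $d=0$ is trivial, so let $d\ge1$. The main step is the following
algebraic case of the implication from 2 to 3.

\begin{proposition}\label{prop:curves}
Let $\Gamma_1,\Gamma_2$ be smooth irreducible affine complex curves, and let
$g:\Gamma_1\to\C^{\cI}$ and $h:\Gamma_2\to\C^{\cI}$ be regular maps. Suppose
that $g$ and $h$ are positive on real analytic arcs $\gamma_1\subset\Gamma_1$
and $\gamma_2\subset\Gamma_2$. If $\exp\Phi(\mu;g(s)h(t))$ factorizes on
$\gamma_1\times\gamma_2$ for every $\mu\in P^\circ$, then so does every
$Z(b,n;g(s)h(t))$.
\end{proposition}

We prove it through five lemmas. Assume its hypotheses and write
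\[
 f_{s,t}=f_{g(s)h(t)}=\sum_{k\in\cA}c_k(s,t)\,y^k .
\]
The function $\Phi(\cdot\,;c)$ is concave and upper semicontinuous on $P$, and
hence continuous along segments. At a vertex $v$ of $P$ its value is
$\log c_v$. Therefore $c_v$ factorizes on $\gamma_1\times\gamma_2$, and so on
$\Gamma_1\times\Gamma_2$. After removing finitely many points outside the arcs,
we may assume that \emph{no vertex coefficient vanishes on
$\Gamma_1\times\Gamma_2$}.

\subsection{Likelihood equations over a product of curves}

Let $\T=(\C^*)^d$ and $X_{s,t}=\{y\in\T: f_{s,t}(y)\ne0\}$. The map
$y\mapsto(y,f_{s,t}(y))$ embeds $X_{s,t}$ as a smooth closed subvariety of a
torus. Put $N(s,t)=(-1)^d\chi(X_{s,t})$. By \citet[Theorem 1.3]{fk} or
\citet[Theorem 1]{huh}, the equations \eqref{eq:lik} have exactly $N(s,t)$
solutions in $X_{s,t}$ for generic $\mu\in\C^d$.

By \citet[Corollaire 5.1]{verdier}, the family $X_{s,t}$ is a topological fiber
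bundle over a dense Zariski open set $U\subset\Gamma_1\times\Gamma_2$. We may
assume that the complement of $U$ is a union of curves. Let $N$ be the value of
$N(s,t)$ on $U$. Call a component of the complement \emph{mixed} if both of its
projections are nonconstant. Removing only the other components leaves a
product $\Gamma_1^\circ\times\Gamma_2^\circ$.

\begin{lemma}\label{lem:degree}
Each mixed component $\Delta$ has infinitely many points with $N(s,t)\ge N$.
\end{lemma}

\begin{proof}
The equations \eqref{eq:lik} define a map $(y,s,t)\mapsto(\mu,s,t)$ of degree
$N$ on the irreducible variety $\{f_{s,t}(y)\neq0\}$. Use $(\mu,s,t)$ as local
coordinates where this map is \'etale. For positive $y$ and
$(s,t)\in\gamma_1\times\gamma_2$ we have
\[
 \log y=-\nabla_\mu\Phi,\qquad \log f=\Phi+\mu\cdot\log y .
\]
Hence $\partial_s\partial_t\log y_j$ and $\partial_s\partial_t\log f$ vanish at
these points. These derivatives are rational tensors and the points are Zariski
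dense, so they vanish identically.

Consider the set of $(\mu,s,t)\in\C^d\times\Delta$ for which \eqref{eq:lik} has
a degenerate solution in $X_{s,t}$. It is constructible. By Sard's theorem its
slices at fixed $(s,t)$ have dimension less than $d$, so it has dimension at
most $d$. Fix a generic $\mu$. Then all solutions are nondegenerate at all but
finitely many points of $\Delta$. Also there are $N$ nondegenerate solutions at
a generic point of $\Gamma_1\times\Gamma_2$.

By the first paragraph, each of the resulting $N$ germs has the form
\[
 (y,f)=\alpha(s)\beta(t)
\]
coordinatewise, where the coordinates of $\alpha$ and $\beta$ are nonzero
algebraic functions of one variable. Outside finite subsets of $\Gamma_1$ and
$\Gamma_2$, these functions continue along every path without zeros or poles.
Since $\Delta$ is mixed, we can continue the $N$ germs simultaneously to all but
finitely many points of $\Delta$, and they remain distinct germs of solutions
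in $X_{s,t}$. Where all solutions are nondegenerate, distinct germs have
distinct values, by the implicit function theorem. Nondegenerate solutions
persist when $\mu$ is perturbed, so $N(s,t)\ge N$ at such a point.
\end{proof}

For $(\nu,\kappa)\in\R^{d+1}$, let $\cL$ be the rank one local system of
branches of $y^\nu f^{-\kappa}$, or its dual. The spaces $H^d(X_{s,t},\cL)$ form
a local system $\mathbb H$ on $U$. The next lemma is an instance of the relation
between Euler characteristics and singularities established by
\citet{matsubara}. We give a direct proof of the form that we need.

\begin{lemma}\label{lem:extend}
For $(\nu,\kappa)$ outside a locally finite union of hyperplanes, $\mathbb H$
extends to a local system on $\Gamma_1^\circ\times\Gamma_2^\circ$.
\end{lemma}

\begin{proof}
On each mixed component choose a smooth point $o$ of the complement of $U$ with
$N(o)\ge N$. Choose also one point of $U$. For each of these finitely many
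points, take a smooth compactification of the fiber $X$ with simple normal
crossing boundary. The monodromy of $\cL$ around a boundary component $E$ is
\[
 \exp\{\pm2\pi\sqrt{-1}\,(\nu\cdot\ord_Ey-\kappa\ord_Ef)\}.
\]
Here $(\ord_Ey,\ord_Ef)\ne0$, because $X$ is closed in the torus. Exclude the
hyperplanes on which one of these monodromies equals $1$. Then
$H^*_c(X,\cL)=H^*(X,\cL)$. Since $X$ is smooth and affine, this cohomology is
concentrated in degree $d$, where its dimension is $(-1)^d\chi(X)$.

Let $\Gamma$ be a smooth affine curve through $o$, transversal to the mixed
component, with $\Gamma\setminus\{o\}\subset U$. Let $\pi$ be the family over
$\Gamma$. By base change $R\pi_!\cL=\mathcal F[-d]$ for a sheaf $\mathcal F$,
whose stalks have dimension $N(o)$ at $o$ and $N$ elsewhere. The map $\pi$ is
affine and its source is smooth of dimension $d+1$. By Artin's theorem
\citep[Corollaire 4.1.2]{bbd}, the complex $R\pi_!\cL[d+1]=\mathcal F[1]$ lies
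in perverse degrees $\ge0$. In particular $\mathcal F$ has no nonzero section
supported at $o$. So $\mathcal F_o$ injects into the monodromy invariants of a
nearby stalk. As $N(o)\ge N$, the monodromy around $o$ is trivial.

This applies to both $\cL$ and its dual. By Poincar\'e duality, $\mathbb H$ has
trivial monodromy around every mixed component. Such loops normally generate
the kernel of the surjection
$\pi_1(U)\to\pi_1(\Gamma_1^\circ\times\Gamma_2^\circ)$, and the lemma follows.
\end{proof}

\subsection{Factorization of a complex integral}

Let $K\ge1$ be an integer that bounds the coordinates of all differences of
points of $\cA$, and put
\[
 \Omega=\{(\nu,\kappa):0<\kappa<1/(4K),\ \nu\in\kappa P^\circ\}.
\]
Let $d\lambda=\prod_j(dr_j/r_j)(d\vartheta_j/2\pi)$ be the Haar measure of $\T$
in polar coordinates. For $(\nu,\kappa)\in\Omega$ and a complex Laurent
polynomial $f=\sum_{k\in\cA}c_ky^k$ with nonzero vertex coefficients, define
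\[
 R(f)=\int_{\T}|y|^{2\nu}|f(y)|^{-2\kappa}\,d\lambda,\qquad
 J(f)=\int_{\R_{>0}^d}r^{2\nu}\Bigl(\max_k|c_k|r^k\Bigr)^{-2\kappa}\frac{dr}{r},
\]
where $|y|^{2\nu}=\prod_j|y_j|^{2\nu_j}$.

\begin{lemma}\label{lem:bound}
For fixed $(\nu,\kappa)\in\Omega$, the integral $R(f)$ is finite, positive and
continuous in the coefficients of $f$. The ratio $R(f)/J(f)$ lies between two
positive constants independent of $f$.
\end{lemma}

\begin{proof}
We claim that the mean of $|f|^{-4\kappa}$ on the unit torus is at most a
constant times $(\max_k|c_k|)^{-4\kappa}$, for every nonzero $c\in\C^{\cA}$.

In one variable, write $f$ as a monomial times
$\prod_{j=1}^K(\alpha_j+\beta_jy)$. Its largest coefficient is at most
$\prod_j(|\alpha_j|+|\beta_j|)$ in absolute value. On the unit circle,
\[
 |\alpha_j+\beta_jy|\ge(|\alpha_j|+|\beta_j|)\,
 \bigl|\cos\bigl((\vartheta-\vartheta_j^0)/2\bigr)\bigr|
\]
for a suitable angle $\vartheta_j^0$. Since $4\kappa K<1$, H\"older's inequality
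proves the claim. In several variables, integrate over one variable at a time.
At each step keep the coefficient polynomial that contains the largest $c_k$.

Let $\Psi(c)$ be the mean of $|f|^{-2\kappa}$ on the unit torus. The claim gives
uniform integrability, so $\Psi$ is continuous on $\C^{\cA}\setminus\{0\}$. It is
positive and homogeneous, and therefore comparable to
$(\max_k|c_k|)^{-2\kappa}$. Now
\[
 R(f)=\int r^{2\nu}\,\Psi\bigl((c_kr^k)_k\bigr)\,\frac{dr}{r}.
\]
Because $\nu\in\kappa P^\circ$, the integrand of $J$ decays exponentially in
$\log r$, locally uniformly in $f$. The lemma follows by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:hodge}
For every $(\nu,\kappa)\in\Omega$, the function $R(f_{s,t})$ factorizes on
$\Gamma_1\times\Gamma_2$.
\end{lemma}

We use the following theorem of \citet[1.11--1.13]{deligne87}. On a smooth
quasi-projective variety, consider a polarized complex variation of Hodge
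structure that is a direct summand of one defined over $\Z$. It is a direct sum
of subvariations whose underlying local systems are irreducible. On each of
these local systems the polarizable variation is unique up to a shift of the
indices.

\begin{proof}
The integral is continuous on $\Omega$. So we may take $(\nu,\kappa)$ rational,
with a common denominator $l$, and outside the hyperplanes of
Lemma~\ref{lem:extend}. Consider the cyclic cover and the form
\[
 Y_{s,t}=\{(y,w)\in X_{s,t}\times\C^*: w^l=y^{l\nu}f_{s,t}^{-l\kappa}\},\qquad
 \omega_{s,t}=w\,\frac{dy}{y}.
\]
The $l$th roots of unity act on $w$. By the \emph{eigenspace} we mean the one for
the character of $w$. The squared $L^2$ norm of $\omega_{s,t}$ is a constant
multiple of $R(f_{s,t})$.

\emph{Step 1. On a smooth compactification of $Y_{s,t}$, the holomorphic
$d$-forms in the eigenspace are the multiples of $\omega_{s,t}$.}
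A regular $d$-form on $Y_{s,t}$ extends holomorphically if and only if it is
square integrable. Thus $\omega_{s,t}$ extends, by Lemma~\ref{lem:bound}. Any
other such form is $q\,\omega_{s,t}$, where $q$ is regular on $X_{s,t}$ and
\[
 \int_{\T}|q|^2|y|^{2\nu}|f_{s,t}|^{-2\kappa}\,d\lambda<\infty .
\]
Since $\kappa>0$, the function $q$ is locally square integrable on $\T$. It
therefore has no poles and is a Laurent polynomial. Use the bound
$|f_{s,t}|\le\text{const}\cdot\max_{k\in\cA}|y^k|$ and Parseval's identity. They
show that each exponent $k$ of $q$ satisfies $k+\nu\in\kappa P^\circ$. Then
$k\in\kappa(P-P)$, and $\kappa K<1$ forces $k=0$.

\emph{Step 2. The values of $t$ fall into finitely many types.}
Fix $t\in\Gamma_2^\circ$. By equivariant resolution and generic smoothness, the
$Y_{s,t}$ are dense open subsets of the fibers of an equivariant smooth
projective family over a cofinite set $U_t\subset\Gamma_1^\circ$. We may assume
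$U_t\times\{t\}\subset U$. Choose an invariant polarization. The eigenspace in
the primitive cohomology of degree $d$ is a variation to which Deligne's theorem
applies. By Step 1 its $(d,0)$ part has rank one. This part therefore lies in a
single irreducible summand $\mathbb V_t$, where it is the smallest nonzero step
of the Hodge filtration. It is spanned by the holomorphic section
$\omega_{s,t}$.

Restriction to $Y_{s,t}$ maps $\mathbb V_t$ to $\mathbb H|_{U_t\times\{t\}}$, for
the appropriate choice of $\cL$. A nonzero holomorphic form on a smooth
projective variety has nonzero cohomology class on every dense Zariski open set
\citep[3.2.13--3.2.14]{deligne71}. Hence this map is nonzero, and it is
injective because $\mathbb V_t$ is irreducible.

By Lemma~\ref{lem:extend}, the restrictions of $\mathbb H$ to the curves
$\Gamma_1^\circ\times\{t\}$ are all isomorphic to one local system
$\mathbb H_0$. The map $\pi_1(U_t)\to\pi_1(\Gamma_1^\circ)$ is onto. So
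$\mathbb V_t$ is isomorphic to the restriction of one of the finitely many
irreducible constituents of $\mathbb H_0$. Call this constituent the
\emph{type} of $t$.

\emph{Step 3. Values of the same type have proportional integrals.}
Let $t,t'$ have the same type. On $U_t\cap U_{t'}$ there is an isomorphism of
irreducible local systems $\mathbb V_t\cong\mathbb V_{t'}$. By the uniqueness in
Deligne's theorem, it maps $\omega_{s,t}$ to $u(s)\omega_{s,t'}$, where $u$ is
holomorphic and has no zeros. By Schur's lemma, it multiplies the flat Hermitian
polarization by a constant. Consequently
\[
 \eta(s)=\log R(f_{s,t})-\log R(f_{s,t'})=\log|u(s)|^2+\text{const}
\]
is harmonic outside a finite set.

By Lemma~\ref{lem:bound}, $\eta$ is continuous on $\Gamma_1$. Let
$\bar\Gamma_1$ be the smooth completion of $\Gamma_1$. For $t$ outside a finite
set, the orders of the functions $c_k(\cdot,t)$ at the points of
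$\bar\Gamma_1\setminus\Gamma_1$ do not depend on $t$. Take $t,t'$ outside this
set. Then each $|c_k(s,t)/c_k(s,t')|$ is bounded above and below near those
points, and so is $J(f_{s,t})/J(f_{s,t'})$. Hence $\eta$ is bounded. It extends
to a harmonic function on the compact curve $\bar\Gamma_1$ and is constant.

For fixed $s,s'$, the continuous function $t\mapsto R(f_{s,t})/R(f_{s',t})$
thus takes finitely many values on a cofinite subset of the connected curve
$\Gamma_2$. It is therefore constant, as required.
\end{proof}

\subsection{From the complex integral to finite samples}

\begin{lemma}\label{lem:coef}
Let $f^{(1)},\dots,f^{(4)}$ be Laurent polynomials with positive coefficients
and support $\cA$. Suppose that $R(f^{(1)})R(f^{(2)})=R(f^{(3)})R(f^{(4)})$ on
$\Omega$. Then the coefficients $Z^{(r)}(b,n)$ of $y^b$ in $(f^{(r)})^n$ satisfy
\begin{equation}\label{eq:four}
 Z^{(1)}(b,n)Z^{(2)}(b,n)=Z^{(3)}(b,n)Z^{(4)}(b,n)
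\end{equation}
for all $n\ge1$ and $b\in\Z^d$.
\end{lemma}

\begin{proof}
We obtain \eqref{eq:four} for $b$ in an open cone by taking residues, and then
for all $b$ by a congruence.

\emph{Step 1. Coordinates.}
Choose a complete flag of faces $P=P_0\supset P_1\supset\dots\supset P_d$. After
a translation and a change of basis of $\Z^d$, we may assume that
\[
 P_j=P\cap\{k_1=\dots=k_j=0\},\qquad k_{j+1}\ge0\ \text{ on }P_j .
\]
The hypothesis still holds on a nonempty open set of $(\nu,\kappa)$. Put
$\sigma=-\kappa$, and let $K$ now bound the absolute values of the coordinates
of the points of $\cA$.

Let $f$ be one of the four polynomials and let $f_j$ be the sum of its terms on
$P_j$. Then $f_j$ is a polynomial in $y_{j+1}$ with constant term $f_{j+1}$.
Given $b\in\Z^d$, define $e_0=D_0=0$ and
\[
 e_{j+1}=e_j+b_{j+1}+D_j,\qquad D_{j+1}=D_j+K(b_{j+1}+D_j).
\]
Call $b$ \emph{admissible} if $b_{j+1}>D_j$ for $0\le j<d$. Since $D_j$ is a
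linear form in $b_1,\dots,b_j$, these inequalities define an open cone.

Fix an admissible $b$. Put $u_0=f^\sigma$, and let $u_{j+1}$ be the coefficient
of $y_{j+1}^{b_{j+1}}$ in the Laurent expansion of $u_j$ at $y_{j+1}=0$. The
binomial series shows by induction that
\[
 u_j=q_j\,f_j^{\,\sigma-e_j}.
\]
Here $q_j$ is a Laurent polynomial in $y_{j+1},\dots,y_d$ with coefficients in
$\R[\sigma]$, whose exponents are at most $D_j$ in absolute value. Indeed, only
terms of order at most $b_{j+1}+D_j$ in the expansion of $f_j^{\sigma-e_j}$
contribute to $u_{j+1}$. The function $u_d(\sigma)$ is entire, and $u_d(n)$ is
the coefficient of $y^b$ in $f^n$.

\emph{Step 2. Residues.}
Let $\rho_+$ be a smooth radial function on $\C$ with values in $[0,1]$ and
compact support, equal to $1$ near $0$. Put $\rho_-=1-\rho_+$. For signs
$\epsilon=(\epsilon_{j+1},\dots,\epsilon_d)$ define
\[
 R_j^\epsilon=\int_{(\C^*)^{d-j}}
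 \prod_{i>j}\rho_{\epsilon_i}(y_i)|y_i|^{2\nu_i}\;
 q_j(y)\,q_j(\bar y)\,|f_j(y)|^{2(\sigma-e_j)}\,d\lambda .
\]
This converges for complex parameters satisfying
\begin{equation}\label{eq:conv}
 \re\sigma>e_j,\qquad
 \epsilon_i\re\nu_i>D_j+K(\re\sigma-e_j)\quad(i>j).
\end{equation}
In the coordinates $y_i^{\epsilon_i}$ it is an integral of a test function,
polynomial in $\sigma$, against complex powers of absolute values of
polynomials. Such integrals extend meromorphically to all exponents
\citep{bg,atiyah}. Let $R_j=\sum_\epsilon R_j^\epsilon$ be the sum of the
extensions.

By H\"older's inequality, the real convergence set of each $R_0^\epsilon$ is
convex. It contains both the real points of \eqref{eq:conv} and the open set in
the hypothesis. Hence $R_0$ is the meromorphic continuation of $R(f)$. At the
other end, $R_d=u_d(\sigma)^2$.

Let $\Pi$ be the hyperplane $\nu_{j+1}=-b_{j+1}$. We claim that $R_j$ has at most
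a simple pole along $\Pi$ and that
\begin{equation}\label{eq:res}
 (\nu_{j+1}+b_{j+1})R_j\big|_{\Pi}=\tfrac12R_{j+1}.
\end{equation}
If $\epsilon_{j+1}=-$, then $\Pi$ meets the region \eqref{eq:conv}, because
$b_{j+1}>D_j$. So $R_j^\epsilon$ has no pole along $\Pi$.

Let $\epsilon_{j+1}=+$. Take $\re\sigma$ large, and then $\epsilon_i\re\nu_i$
large for $i>j+1$. After multiplication by $|y_{j+1}|^{2D_j}$, the factor
$q_j(y)q_j(\bar y)|f_j|^{2(\sigma-e_j)}$ has as many continuous derivatives in
$y_{j+1}$ and $\bar y_{j+1}$ as we wish, and they are integrable in the other
variables. Expand it by Taylor's formula to order $2(b_{j+1}+D_j)$. The remainder
contributes a holomorphic function for $\re\nu_{j+1}>-b_{j+1}-1/2$. Angular
integration leaves only the powers of $|y_{j+1}|^2$. Furthermore
\[
 \int_0^\infty\rho_+(r)\,r^{2\nu+2k}\,\frac{dr}{r}-\frac1{2(\nu+k)}
\]
extends to an entire function of $\nu$. Thus the pole along $\Pi$ comes only from
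the coefficient of $|y_{j+1}|^{2b_{j+1}}$ in the original factor. Where
$f_{j+1}\ne0$, this coefficient is
$q_{j+1}(y)q_{j+1}(\bar y)|f_{j+1}|^{2(\sigma-e_{j+1})}$. This computes the
residue of $R_j^\epsilon$ on an open subset of $\Pi$, and hence on all of $\Pi$.
Summing over $\epsilon$ gives \eqref{eq:res}.

Apply \eqref{eq:res} successively to the identity
$R_0^{(1)}R_0^{(2)}=R_0^{(3)}R_0^{(4)}$. We obtain
$(u_d^{(1)}u_d^{(2)})^2=(u_d^{(3)}u_d^{(4)})^2$. At $\sigma=n$ all four values
are nonnegative. This proves \eqref{eq:four} for admissible $b$ and every $n$.

\emph{Step 3. A congruence.}
Choose $k^{(j)}\in\cA\cap(P_{j-1}\setminus P_j)$. Its first $j-1$ coordinates
vanish and its $j$th coordinate is positive. For rapidly increasing positive
integers $l_1,\dots,l_d$, the vector $b'=\sum_jl_jk^{(j)}$ is admissible. With
$n'=\sum_jl_j$, the two sides of \eqref{eq:four} at $(b',n')$ have a common value
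$z>0$.

Now let $(b,n)$ be arbitrary, and let $\delta$ be the difference of the two sides
of \eqref{eq:four}. Let $\mathcal O\subset\R$ be the ring generated by the
coefficients of the four polynomials. For every large prime $\varpi$, the
vector $b+\varpi b'$ is admissible, and
\[
 Z^{(r)}(b+\varpi b',\,n+\varpi n')\equiv
 Z^{(r)}(b,n)\,Z^{(r)}(b',n')^{\varpi}\pmod{\varpi\mathcal O}.
\]
This congruence of Lucas type follows from
$f^{n+\varpi n'}=f^n\,(f^{n'})^\varpi$, because for large $\varpi$ no exponent of
$f^n$ other than $b$ is congruent to $b$ modulo $\varpi$. By Step 2,
$\delta z^\varpi\in\varpi\mathcal O$.

If $\delta\ne0$, every large prime is then invertible in the finitely generated
ring $\mathcal O[1/(\delta z)]$. By the Nullstellensatz this ring has a
homomorphism to a number field. Only finitely many primes are invertible in a
finitely generated subring of a number field. Hence $\delta=0$.
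\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curves}]
Let $s,s'\in\gamma_1$ and $t,t'\in\gamma_2$. By Lemma~\ref{lem:hodge}, we can
apply Lemma~\ref{lem:coef} to $f_{s,t}$, $f_{s',t'}$, $f_{s,t'}$ and $f_{s',t}$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We already know that conditions 1 and 2 are equivalent.

\emph{Condition 2 implies condition 3.}
We use standard facts on Nash functions, that is, analytic semialgebraic
functions \citep{bcr}. Fix $(b,n)$. For positive weights, $Z$ is either
identically zero or everywhere positive. In the second case it suffices to show
that $\partial_\xi\partial_\zeta\log Z$ vanishes on a dense set, since this
derivative is continuous.

Inside any nonempty open set of values of $\xi$, choose a nonempty open set $W_1$
whose image under $g$ has minimal real Zariski closure $G$. Every nonempty open
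subset of $W_1$ then has Zariski dense image in $G$, and so $G$ is irreducible.
After shrinking $W_1$, its image lies in an open subset $G^\circ$ of the positive
nonsingular locus of $G$ that is Nash diffeomorphic to a cube. Choose $W_2$, $H$
and $H^\circ$ in the same way for $h$.

For rational $\mu$, the function $\exp\Phi(\mu;c)$ is Nash in $c$. The difference
of the two sides of its factorization identity is therefore a Nash function on
$(G^\circ)^2\times(H^\circ)^2$. It vanishes on a Zariski dense subset of
$G^2\times H^2$. If it were not identically zero, its zero set and the Zariski
closure of that set would have smaller dimension. Hence $\exp\Phi(\mu;gh)$
factorizes on $G^\circ\times H^\circ$, and by continuity this holds for all
$\mu\in P^\circ$.

A coordinate line of either cube is a Nash arc. Apart from finitely many points,
its graph lies in a smooth irreducible affine curve. By
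Proposition~\ref{prop:curves} and continuity, the mixed derivatives of $\log Z$
vanish on $G^\circ\times H^\circ$. They therefore vanish on $W_1\times W_2$, as
required.

\emph{Each of conditions 3 and 4 implies condition 2.}
Fix a rational $\mu\in P^\circ$. The function
$\varphi(\theta)=\log f_c(e^\theta)-\mu\cdot\theta$ is analytic and proper, has
positive definite Hessian, and takes its minimum $\Phi$ at a point $\theta_0$. We
have
\[
 M(n\mu,n)=\int_{\R^d}e^{-n\varphi(\theta)}\,d\theta,\qquad
 Z(n\mu,n)=\frac1{(2\pi)^d}\int_{(\R/2\pi\Z)^d}
 e^{n\varphi(\theta_0+\sqrt{-1}\,\vartheta)}\,d\vartheta .
\]
Let $\iota$ be the index in $\Z^d$ of the lattice generated by $\cA-\cA$. The
second integrand has maximal modulus at exactly $\iota$ points, and these
contribute equally when $n$ is sufficiently divisible. Laplace's method gives
\begin{equation}\label{eq:exp}
 M\sim\Bigl(\frac{2\pi}{n}\Bigr)^{d/2}e^{-n\Phi}\sum_{j\ge0}\alpha_jn^{-j},
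 \qquad
 Z\sim\frac{\iota\,e^{n\Phi}}{(2\pi n)^{d/2}}\sum_{j\ge0}\alpha_j(-n)^{-j},
\end{equation}
with $\alpha_0>0$. The coefficients $\alpha_j$ are the same in the two series,
because after rescaling by $n^{-1/2}$ the two Taylor expansions differ by the
substitution $n^{-1/2}\mapsto\sqrt{-1}\,n^{-1/2}$. Taking $n$th roots, and then
using continuity in $\mu$, proves the assertion.

\emph{Condition 3 implies condition 4.}
Number the weights $g_\xi h_\zeta$, $g_{\xi'}h_{\zeta'}$, $g_\xi h_{\zeta'}$,
$g_{\xi'}h_\zeta$ from $1$ to $4$, and keep $\mu$ rational. By condition 3 and
\eqref{eq:exp}, we have $\Phi_1+\Phi_2=\Phi_3+\Phi_4$, and $M_1M_2$ and $M_3M_4$
have the same asymptotic expansion. Let $V_{12}(\tau)$ be the volume of
\[
 \{(\theta,\theta')\in\R^{2d}:
 \varphi_1(\theta)+\varphi_2(\theta')\le\Phi_1+\Phi_2+\tau\},
\]
and define $V_{34}$ in the same way. Then
\[
 e^{n(\Phi_1+\Phi_2)}M_1M_2=n\int_0^\infty e^{-n\tau}V_{12}(\tau)\,d\tau .
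\]
By the analytic Morse lemma in the even dimension $2d$, the function $V_{12}$ is
given by a convergent power series near $\tau=0$. It is analytic for $\tau>0$,
since $\varphi_1+\varphi_2$ is proper and has no other critical point. The same
holds for $V_{34}$. By Watson's lemma their Taylor series at $0$ agree. Hence
$V_{12}=V_{34}$, and $M_1M_2=M_3M_4$ for all $n>0$. Continuity in $\mu$ completes
the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Localization without saturation}

The first two examples are three-way models with $A_1=\{1\}$, $A_2=\{3\}$ and
$S=\{2\}$.

\begin{example}\label{ex:coins}
Let $i_2=j\in\{0,1,2\}$, and let $i_1=(e_1,e_2)$ and $i_3=(e_1',e_2')$ range over
$\{0,1\}^2$. Consider
\[
 \log p(i)=\alpha+\beta j+\xi\phi+\zeta\psi,\qquad
 \phi=\sum_{k\le j}e_k,\quad\psi=\sum_{k\le j}e_k'.
\]
No factor is saturated, and $L_0$ is spanned by $1$ and $j$. The conditional mean
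$E[\phi\mid i_2,i_3]=je^\xi/(1+e^\xi)$ lies in $L_0$. So the residual of $\phi$
is orthogonal to $F_{\{2,3\}}$, and the decomposition is orthogonal.

Moreover $\sum_{i_3}e^{\zeta\psi}=2^{2-j}(1+e^\zeta)^j$, whose logarithm lies in
$L_0$, and similarly for $\phi$. Hence the $\{1,2\}$- and $\{2,3\}$-marginals of
the MLE are the MLEs of the two marginal models. Saturation is thus unnecessary
even for localization in the exact form of Theorem 1 of \citet{hst}.
\end{example}

\begin{example}\label{ex:split}
Let $i_1,i_3\in\{0,1\}$ and $i_2=(k,j)\in\{1,2\}\times\{0,1,2\}$. Consider a
uniform association on each side, present in different contexts:
\[
 \log p(i)=\alpha_k+\beta_kj+\xi\,i_1j\,1_{\{k=1\}}+\zeta\,i_3j\,1_{\{k=2\}}.
\]
The residuals of the two interaction terms with respect to $L_0$ have disjoint
supports, so the decomposition is orthogonal. However, $\log(1+e^{\zeta j})$ is
not affine in $j$ for $\zeta\ne0$, and likewise for $\xi$. The model is
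collapsible onto neither $\{1,2\}$ nor $\{2,3\}$. Thus the formulas of
Theorem~\ref{thm:local} do not require collapsibility.
\end{example}

\subsection{Nonlinear interaction terms}

\begin{example}
Let $S$ consist of two factors, and let the log-affine part of the model consist
of their main effects. Consider
\[
 p(i)\propto y^{a(i_S)}\,g_\xi(i_{C_1})\,h_\zeta(i_{C_2}),
\]
where $g_\xi$ and $h_\zeta$ are families as in Theorem~\ref{thm:main}, for
instance RC association terms. Let $\bar g_\xi$ and $\bar h_\zeta$ be their sums
over $i_{A_1}$ and $i_{A_2}$. These are two-way tables.

Take $n=2$ and let $b$ specify two distinct rows and two distinct columns. Then
$Z$ is a positive factorizing function times $1+\omega_g(\xi)\omega_h(\zeta)$,
where $\omega_g$ and $\omega_h$ are the odds ratios of $\bar g_\xi$ and
$\bar h_\zeta$ in this $2\times2$ subtable. It factorizes only if $\omega_g$ or
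$\omega_h$ is constant. By Theorem~\ref{thm:main}, the profile likelihood can
factorize for all data only if each odds ratio of the $S$-marginal depends on
$\xi$ alone or on $\zeta$ alone.
\end{example}

\subsection{Failure for infinite support}

\begin{example}
The exponent in Mehler's formula suggests the function
\[
 F(s,y,t)=\frac{2y+(s+t)y^2}{2(1-sty^2)},\qquad s,y,t>0,\quad sty^2<1 .
\]
Its Taylor coefficients are nonnegative. So $e^F$ is the generating function of
an exponential family for a vector $(T_1,T_0,T_2)$ of nonnegative integers, with
canonical parameters $(\log s,\log y,\log t)$. With $w=y(1+ty)/(1-sty^2)$,
differentiation gives
\[
 E[T_1]=sw^2/2,\qquad E[T_0]=w+sw^2 .
\]
Hence $E[T_1]$ does not change with $t$ when $s$ and $E[T_0]$ are fixed. This
says that the partial covariance of $T_1$ and $T_2$ given $T_0$ vanishes
identically. But the coefficient of $y^2$ in $e^F$ is $(1+s+t)/2$, so $T_1$ and
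$T_2$ are dependent given $T_0=2$. The finiteness assumption in
Corollary~\ref{cor:gauss} cannot be dropped.
\end{example}

\section{Concluding remarks}\label{sec:rem}

For log-affine models with integer sufficient statistics, we have shown that the
MLE, the exact conditional distribution and conjugate Bayesian normalizing
constants localize under one and the same condition. Of the two requirements in
the definition of a hierarchical subspace model, conformality is necessary,
while saturation can be weakened to orthogonality. For nonlinear interaction
terms, Theorem~\ref{thm:main} gives the corresponding criterion for the
separation of their parameters.

Our criterion is a test applied to a given model. It does not list the models
that pass it, and we have not addressed their structural classification. We have
also not constructed Markov bases. Theorem~\ref{thm:local} localizes the
normalizing constant on each fiber, but the lifting of moves in \citet{dobra} and
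\citet{hst} uses saturation, and it would have to be replaced by another
construction.

Finally, the proof uses the integrality of the statistic $a$, although the
weights and the interaction terms are arbitrary positive real numbers. We do not
know whether Corollary~\ref{cor:gauss} holds for every finite support in $\R^r$.

\end{document}
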